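\documentclass[11pt]{article}

\usepackage{fullpage,times}
\usepackage{amsthm,amsfonts,amsmath,amssymb}
\usepackage{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\ba}{\mathbf{a}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bq}{\mathbf{q}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\btheta}{{\boldsymbol{\theta}}}
\newcommand{\cl}{\mathcal{L}}
\newcommand{\cs}{\mathcal{S}}
\newcommand{\calr}{\mathcal{R}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\inner}[1]{\langle #1 \rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}

\title{A Short Proof that a ReLU Neuron Has No Nontrivial\\ Implicit Regularizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

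\begin{document}

\maketitle

\begin{abstract}
When a model can fit its training data in many ways, one hopes to describe the solution found by gradient flow as the minimizer of a fixed regularization function. \citet{vardi2021implicit} proved that for a single ReLU neuron with the square loss, every such function is constant away from the origin. We give a short, self-contained proof of their theorem, with no eigenvalue computations and no numerical estimates. Datasets with one example force the regularizer to be monotone in the Euclidean norm. A single dataset on which gradient flow misses the minimal norm then forces it to be constant, and we exhibit such a dataset whose analysis takes one inequality. The same datasets also yield the corresponding theorem for networks with one hidden neuron, without the empirical assumption used in its original proof.
\end{abstract}

\section{Introduction}

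In underdetermined linear regression, gradient flow started at the origin finds the interpolating solution of least $\ell_2$ norm. Much of the work on \emph{implicit regularization} seeks statements of this form for other models. The goal is a function $\calr$ of the parameters, independent of the data, which the limit of gradient flow minimizes among all zero-loss solutions.

\citet{vardi2021implicit} showed that this goal is out of reach even for one ReLU neuron $\bx \mapsto \sigma(\inner{\bx,\bw})$ with the square loss. Their main theorem says that in dimension $d \geq 3$, any such $\calr$ is constant on $\reals^d \setminus \{\zero\}$. The proof solves the flow explicitly on a family of datasets. It diagonalizes the dynamics, locates numerically the time at which one example becomes inactive, and checks the activation pattern before and after that time. A geometric construction, applied to all rotations of these datasets, then shows that $\calr$ is radial, and a further argument shows that it is constant.

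In this paper we prove the same theorem using much less information about the flow. Our contributions are the following:
\begin{itemize}
\item We observe that datasets with \emph{one} example already imply $\calr(\bw) \leq \calr(\bu)$ whenever $0<\norm{\bw}<\norm{\bu}$ (Section~\ref{sec:warm}). As a result, the theorem follows in a few lines from any one dataset on which gradient flow reaches a zero-loss solution of non-minimal norm.
\item We give such a dataset and analyze it without solving the flow (Section~\ref{sec:main}). The output $h(t)$ of the neuron on one of the examples satisfies $0 \leq h(t) \leq e^{-t}$ by a sign argument, and this bound controls the whole trajectory. There is no need to know when the example becomes inactive, or whether it stays so.
\item For the network $\bx \mapsto v \cdot \sigma(\inner{\bx,\bw})$, Vardi and Shamir showed that $\calr$ is constant on the nonzero balanced parameters, under an assumption supported by simulations. We obtain this conclusion unconditionally (Section~\ref{sec:depth2}). This extension is not used in the proof of the main theorem.
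\end{itemize}

The main theorem is proved at full strength: $\calr$ is an arbitrary function, the hypothesis concerns only datasets of size three, and every $d \geq 3$ and every convention $\sigma'(0)>0$ are covered. The numerical bounds that Vardi and Shamir derive for their particular datasets are not needed, and we do not reprove them.

\subsection*{Related Work}

The closest work is \citet{vardi2021implicit}, which contains the only earlier proof of the theorem that we know of. We refer to its statements by their numbers in the arXiv version. Our dataset keeps their mechanism: two examples with positive labels determine two coordinates of the solution, and a third example with label zero is active for a while and displaces the remaining coordinate. Rescaling the labels is also their idea. What differs is that our first two examples are orthogonal, and the signs of the third are chosen so that its output can be bounded directly.

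The geometric fact that we use, Lemma~\ref{lem:monotone}, is known from the study of representer theorems. \citet{argyriou2009when} proved it for differentiable functions, \citet{dinuzzo2012representer} for lower semicontinuous functions, and \citet{yu2013characterizing} without regularity assumptions. Testing a regularizer on problems with a single example comes from the same literature. We include a full proof of the lemma, which is the spiral construction of \citet{dinuzzo2012representer} written with complex numbers.

Among later works, \citet{zhang2022limitation} study general mechanisms that rule out data-independent regularizers, and \citet{lee2022support} study how examples are activated and deactivated along the flow of a single neuron. In the positive direction, the $\ell_2$ norm describes the implicit bias of shallow ReLU models exactly for orthogonal data \citep{boursier2022gradient}, and approximately for high-dimensional random data \citep{lai2026relu}.

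\section{Preliminaries}

\textbf{Notations.}
Vectors are written in bold, $\norm{\cdot}$ is the Euclidean norm, and $\sigma(z)=\max\{0,z\}$. Throughout, $d \geq 3$. A vector written with three coordinates is padded with zeros to lie in $\reals^d$.

\medskip\noindent
\textbf{Single-neuron networks.}
An \emph{input} is a pair $(X,\by) \in \reals^{3 \times d} \times \reals^3$, where $X$ has rows $\bx_1,\bx_2,\bx_3$. Its loss is $\cl(\bw)=\frac12\sum_{i=1}^3(\sigma(\inner{\bx_i,\bw})-y_i)^2$. As in \citet{vardi2021implicit}, we fix a value $\sigma'(0)>0$ and run gradient flow from the origin:
\begin{equation}
\label{eq:flow}
\dot{\bw} = \sum_{i=1}^3 \bigl(y_i-\sigma(\inner{\bx_i,\bw})\bigr)\,\sigma'(\inner{\bx_i,\bw})\,\bx_i~, \qquad \bw(0)=\zero~.
\end{equation}
A \emph{trajectory} is a locally absolutely continuous path that starts at the given point and satisfies the differential equation for almost every $t$. The trajectories below satisfy it for every $t>0$, and also at $t=0$ if $\sigma'(0)=1$. They are the only trajectories for their inputs, by a routine check given in Appendix~\ref{app:unique}.

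We call $\calr:\reals^d \to \reals$ an \emph{implicit regularizer} if the following holds for every input: if gradient flow converges to a point $\bw(\infty)$ of zero loss, then $\calr(\bw(\infty)) \leq \calr(\bw)$ for every $\bw$ of zero loss.

\section{Warm up -- a single example}
\label{sec:warm}

Let $\ba \neq \zero$, and let $I_\ba$ be the input with rows $\ba,\zero,\zero$ and labels $\norm{\ba}^2,0,0$. Its trajectory is $\bw(t)=(1-e^{-\norm{\ba}^2t})\,\ba$, which converges to $\ba$. Its zero-loss solutions are the points $\ba+\bz$ with $\bz \perp \ba$. Hence, every implicit regularizer satisfies
\begin{equation}
\label{eq:orth}
\calr(\ba) \leq \calr(\ba+\bz) \qquad \text{for all } \ba \neq \zero \text{ and } \bz \perp \ba~.
\end{equation}

\begin{lemma}[\citealp{dinuzzo2012representer,yu2013characterizing}]
\label{lem:monotone}
If $\calr:\reals^d \to \reals$ satisfies Eq.~\ref{eq:orth}, then $\calr(\bw) \leq \calr(\bu)$ whenever $0<\norm{\bw}<\norm{\bu}$.
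\end{lemma}
\begin{proof}
Identify a two-dimensional subspace containing $\bw$ and $\bu$ isometrically with $\mathbb{C}$. By Eq.~\ref{eq:orth}, multiplying a nonzero point by $1+is$, where $s \in \reals$, does not decrease $\calr$. So it suffices to write $\bu/\bw=\rho e^{i\varphi}$ as a product of such factors. Since $\rho>1$ and $\cos^m(\varphi/m) \to 1$, for a large integer $m$ we have $\rho\cos^m(\varphi/m)=1+s^2$ with $s$ real. Then
\[
\rho e^{i\varphi} = \bigl(1+i\tan(\varphi/m)\bigr)^m\,(1+is)(1-is)~. \qedhere
\]
\end{proof}

\section{A ReLU neuron has no nontrivial implicit regularizer}
\label{sec:main}

By Section~\ref{sec:warm}, an implicit regularizer never strictly prefers a longer vector to a shorter nonzero one. We now show that gradient flow sometimes chooses the longer vector, and deduce that $\calr$ is constant.

\subsection{Gradient flow can miss the minimal norm}

Let
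\[
X_\star=\begin{bmatrix} 1&0&0\\ 0&2&0\\ -1&1&1 \end{bmatrix}~, \qquad
\by_\star=\begin{bmatrix}1\\2\\0\end{bmatrix}~.
\]
For $\alpha>0$, the input $(X_\star,\alpha\by_\star)$ has zero loss at $\alpha(1,1,-c)$ for every $c \geq 0$. Intuitively, $w_2$ is learned faster than $w_1$. This activates the third example, which pushes $w_3$ down, and nothing ever pushes it back up.

\begin{theorem}
\label{thm:example}
There is $c>0$ such that for every $\alpha>0$, gradient flow on $(X_\star,\alpha\by_\star)$ converges to $\alpha(1,1,-c)$.
\end{theorem}
\begin{proof}
Eq.~\ref{eq:flow} is preserved when $\bw$ and $\by$ are both multiplied by $\alpha$, so we may take $\alpha=1$. In the region $w_1,w_2>0$ it reads
\begin{equation}
\label{eq:system}
\dot{w}_1=1-w_1+h~, \qquad \dot{w}_2=4-4w_2-h~, \qquad \dot{w}_3=-h~,
\end{equation}
where $h=\sigma(w_2-w_1+w_3)$, and any further coordinates stay at $0$. This system is globally Lipschitz, so it has a solution on $[0,\infty)$ starting at $\zero$. Integrating each equation gives
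\[
w_1(t)=\int_0^t e^{-(t-s)}\bigl(1+h(s)\bigr)\,ds~, \quad
w_2(t)=\int_0^t e^{-4(t-s)}\bigl(4-h(s)\bigr)\,ds~, \quad
w_3(t)=-\int_0^t h(s)\,ds~.
\]
Since $h \geq 0$, we get $w_1 \geq 1-e^{-t}$, $w_2 \leq 1$ and $w_3 \leq 0$. By the definition of $h$, it follows that
\[
0 \leq h(t) \leq e^{-t}~.
\]
In particular, the first two integrands are positive. Thus $w_1,w_2>0$ for all $t>0$, and our solution is indeed the trajectory of gradient flow. The same bound shows that $w_1,w_2 \to 1$ and $w_3 \to -c$, where $c=\int_0^\infty h(s)\,ds \leq 1$. Finally, $c>0$ because at $t=0$ the function $w_2-w_1+w_3$ vanishes and has derivative $3$.
\end{proof}

\subsection{$\calr$ is constant}

We can now prove the main theorem.

\begin{theorem}[{\citealp[Theorem~4.2]{vardi2021implicit}}]
\label{thm:main}
For every $d \geq 3$, every implicit regularizer $\calr:\reals^d \to \reals$ is constant on $\reals^d \setminus \{\zero\}$.
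\end{theorem}

Let $\bp=(1,1,0)$ and $\bq=(1,1,-c)$, with $c$ from Theorem~\ref{thm:example}. On the input $(X_\star,\alpha\by_\star)$, both $\alpha\bp$ and $\alpha\bq$ have zero loss, and gradient flow converges to $\alpha\bq$. Therefore
\begin{equation}
\label{eq:reverse}
\calr(\alpha\bq) \leq \calr(\alpha\bp) \qquad \text{for all } \alpha>0~,
\end{equation}
and the next lemma finishes the proof.

\begin{lemma}
\label{lem:shell}
Let $0<\norm{\bp}<\norm{\bq}$. If $\calr:\reals^d \to \reals$ satisfies Eq.~\ref{eq:orth} and Eq.~\ref{eq:reverse}, then it is constant on $\reals^d \setminus \{\zero\}$.
\end{lemma}
\begin{proof}
For every $\bu$ in the open shell $\alpha\norm{\bp}<\norm{\bu}<\alpha\norm{\bq}$, Lemma~\ref{lem:monotone} and Eq.~\ref{eq:reverse} give
\[
\calr(\alpha\bp) \leq \calr(\bu) \leq \calr(\alpha\bq) \leq \calr(\alpha\bp)~.
\]
So $\calr$ is constant on each shell. The shells cover $\reals^d \setminus \{\zero\}$, and a locally constant function on a connected set is constant.
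\end{proof}

\section{Networks with one hidden neuron}
\label{sec:depth2}

We turn to the setting of \citet[Section~6]{vardi2021implicit}. The parameters are $\btheta=(\bw,v) \in \reals^d \times \reals$, and the loss is $\frac12\sum_{i=1}^3(v\,\sigma(\inner{\bx_i,\bw})-y_i)^2$. Write $\btheta^\epsilon(t)$ for gradient flow started at $(\zero,\epsilon)$. The \emph{limit point} of an input is $\lim_{\epsilon \to 0^+}\lim_{t \to \infty}\btheta^\epsilon(t)$, when these limits exist.

The flow conserves $v^2-\norm{\bw}^2$ \citep{du2018algorithmic}, since $z\sigma'(z)=\sigma(z)$ gives $v\dot{v}=\inner{\bw,\dot{\bw}}$. Limit points therefore lie in the set $\cs=\{(\bw,v): v=\norm{\bw}\}$ of balanced parameters. The following is Theorem~6.2 of \citet{vardi2021implicit}, with their Assumption~6.1 removed. That assumption concerns their own datasets, and we bypass it rather than prove it.

\begin{theorem}
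\label{thm:depth2}
Let $d \geq 3$ and $\calr:\reals^d \times \reals \to \reals$. Suppose that whenever an input has a limit point of zero loss, this point minimizes $\calr$ among all parameters of zero loss. Then $\calr$ is constant on $\cs \setminus \{\zero\}$.
\end{theorem}

Following Vardi and Shamir, we parameterize $\cs$ by $\Psi(\bu)=\bigl(\bu/\sqrt{\norm{\bu}},\sqrt{\norm{\bu}}\bigr)$, with $\Psi(\zero)=\zero$. The network with parameters $\Psi(\bu)$ computes $\bx \mapsto \sigma(\inner{\bx,\bu})$, so its loss is $\cl(\bu)$. The next lemma, proved in Appendix~\ref{app:limit}, says that our inputs behave as they did for a single neuron.

\begin{lemma}
\label{lem:limit}
For every $\ba \neq \zero$, the limit point of $I_\ba$ is $\Psi(\ba)$. Moreover, there is $\tilde{c}>0$ such that for every $\alpha>0$, the limit point of $(X_\star,\alpha\by_\star)$ is $\Psi(\alpha(1,1,-\tilde{c}))$.
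\end{lemma}

Consequently, $\calr \circ \Psi$ satisfies Eq.~\ref{eq:orth}, and it satisfies Eq.~\ref{eq:reverse} with $\bp=(1,1,0)$ and $\bq=(1,1,-\tilde{c})$. Applying Lemma~\ref{lem:shell} to $\calr \circ \Psi$ proves Theorem~\ref{thm:depth2}.

\begin{thebibliography}{99}

\bibitem[Argyriou et~al.(2009)]{argyriou2009when}
A.~Argyriou, C.~A. Micchelli, and M.~Pontil.
When is there a representer theorem? Vector versus matrix regularizers.
\emph{Journal of Machine Learning Research}, 10:2507--2529, 2009.

\bibitem[Boursier et~al.(2022)]{boursier2022gradient}
E.~Boursier, L.~Pillaud-Vivien, and N.~Flammarion.
Gradient flow dynamics of shallow ReLU networks for square loss and orthogonal inputs.
arXiv:2206.00939, 2022.

\bibitem[Dinuzzo and Sch{\"o}lkopf(2012)]{dinuzzo2012representer}
F.~Dinuzzo and B.~Sch{\"o}lkopf.
The representer theorem for Hilbert spaces: a necessary and sufficient condition.
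In \emph{Advances in Neural Information Processing Systems 25}, 2012. arXiv:1205.1928.

\bibitem[Du et~al.(2018)]{du2018algorithmic}
S.~S. Du, W.~Hu, and J.~D. Lee.
Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced.
In \emph{Advances in Neural Information Processing Systems 31}, 2018.

\bibitem[Lai et~al.(2026)]{lai2026relu}
K.-W. Lai, G.~Wang, M.~Tao, and V.~Muthukumar.
How does the ReLU activation affect the implicit bias of gradient descent on high-dimensional neural network regression?
arXiv:2603.04895, 2026.

\bibitem[Lee et~al.(2022)]{lee2022support}
S.~Lee, B.~Sim, and J.~C. Ye.
Support vectors and gradient dynamics of single-neuron ReLU networks.
arXiv:2202.05510, 2022.

\bibitem[Vardi and Shamir(2021)]{vardi2021implicit}
G.~Vardi and O.~Shamir.
Implicit regularization in ReLU networks with the square loss.
In \emph{Conference on Learning Theory}, PMLR 134:4224--4258, 2021. arXiv:2012.05156.

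\bibitem[Yu et~al.(2013)]{yu2013characterizing}
Y.~Yu, H.~Cheng, D.~Schuurmans, and C.~Szepesv{\'a}ri.
Characterizing the representer theorem.
In \emph{International Conference on Machine Learning}, PMLR 28(1):570--578, 2013.

\bibitem[Zhang et~al.(2022)]{zhang2022limitation}
L.~Zhang, Z.-Q.~J. Xu, T.~Luo, and Y.~Zhang.
Limitation of characterizing implicit regularization by data-independent functions.
arXiv:2201.12198, 2022.

\end{thebibliography}

\appendix

\section{Uniqueness of the trajectories}
\label{app:unique}

We treat both models together. For a single neuron set $v \equiv 1$. With a hidden neuron, $v \geq \epsilon>0$ along any trajectory, since $v^2-\norm{\bw}^2$ is conserved. It suffices to show that along any trajectory, $\inner{\bx_i,\bw}>0$ for almost every $t$ whenever $y_i>0$. Indeed, $\sigma$ can then be dropped from these examples, and the examples with label zero contribute locally Lipschitz terms because $\sigma\sigma'=\sigma$. So all trajectories solve the same locally Lipschitz equation, and hence coincide.

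Let $z$ be locally absolutely continuous with $z(0)=0$. Suppose that, almost everywhere, $\dot{z} \geq 0$ on $\{z<0\}$ and $\dot{z}>0$ on $\{z=0\}$. The first condition gives $z \geq 0$. The second then gives $z>0$ almost everywhere, since $\dot{z}$ vanishes almost everywhere on a level set.

For $I_\ba$, this applies to $z=\inner{\ba,\bw}$, because $\dot{z}=v\sigma'(z)(\norm{\ba}^2-v\sigma(z))\norm{\ba}^2$. For $(X_\star,\alpha\by_\star)$, writing $h=v\sigma(w_2-w_1+w_3) \geq 0$, we have
\[
\dot{w}_1=v\sigma'(w_1)\bigl(\alpha-v\sigma(w_1)\bigr)+vh~, \qquad
\dot{w}_2=4v\sigma'(w_2)\bigl(\alpha-v\sigma(w_2)\bigr)-vh~, \qquad
\dot{w}_3=-vh~.
\]
The observation applies to $z=w_1$. Since $w_1 \geq 0 \geq w_3$, we have $h=0$ whenever $w_2 \leq 0$, so it also applies to $z=w_2$.

\section{Proof of Lemma~\ref{lem:limit}}
\label{app:limit}

If $\btheta(t)$ is the trajectory for $(X,\by)$ from $(\zero,\epsilon)$, then $\sqrt{\alpha}\,\btheta(\alpha t)$ is the trajectory for $(X,\alpha\by)$ from $(\zero,\sqrt{\alpha}\,\epsilon)$, because both the velocity and the gradient are multiplied by $\alpha^{3/2}$. Since $\sqrt{\alpha}\,\Psi(\bu)=\Psi(\alpha\bu)$, we may take $\alpha=1$.

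For the inputs $I_\ba$ and $(X_\star,\by_\star)$ respectively, let
\[
F(\bu)=\tfrac12\bigl(\inner{\ba,\bu}-\norm{\ba}^2\bigr)^2
\quad \text{and} \quad
F(\bu)=\tfrac12\bigl((u_1-1)^2+(2u_2-2)^2+\sigma(u_2-u_1+u_3)^2\bigr)~.
\]
Thus $F$ is $\cl$ with $\sigma$ dropped from the examples that have positive labels. The field $\bg=-\nabla F$ is Lipschitz, and $\bg(\zero) \neq \zero$. Denoting the residuals by $r_i$, we have $F=\frac12\sum_i r_i^2$ and $\bg=-\sum_i r_i\bx_i$, where the sums run over the nonzero rows. These rows are linearly independent, so $\norm{\bg} \geq \kappa\sqrt{F}$ for some constant $\kappa>0$.

The idea is to change time so that the equation remains nondegenerate at $\epsilon=0$. For $\epsilon \geq 0$, consider
\begin{equation}
\label{eq:rescaled}
\bw'=\bg(\bu)~, \qquad \bw(0)=\zero~, \qquad \text{where } \bu=v\bw \text{ and } v=\sqrt{\norm{\bw}^2+\epsilon^2}~.
\end{equation}
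Here a prime denotes the derivative in a new time $\tau$. The right-hand side is locally Lipschitz in $(\bw,\epsilon)$, so the solution is unique and depends continuously on $\epsilon$. We write $\bu^\epsilon(\tau)$ when this dependence matters.

\subsection{Convergence in $\tau$ and in $\epsilon$}

We use the classical length estimate of {\L}ojasiewicz. The map $\bw \mapsto \bu$ is continuously differentiable. Its Jacobian is the symmetric matrix $J=vI+\bw\bw^\top/v$ (with $J=0$ if $v=0$), whose eigenvalues lie in $[v,2v]$. Let $f(\tau)=F(\bu(\tau))$. Then $f>0$, since a nonconstant solution cannot reach an equilibrium. From $\bu'=J\bg$ we obtain
\begin{equation}
\label{eq:descent}
-f' = \inner{\bg,J\bg} \geq v\norm{\bg}^2 \geq \frac{\kappa}{2}\norm{\bu'}\sqrt{f}~.
\end{equation}
Hence $\norm{\bu'} \leq -\frac{4}{\kappa}(\sqrt{f})'$, so the length of the path $\bu$ after time $\tau$ is at most $\frac{4}{\kappa}\sqrt{f(\tau)}$. Since $\norm{\bw}^2 \leq \norm{\bu}$, the solution is bounded and exists for all $\tau \geq 0$. Moreover, $\bu$ converges, and
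\begin{equation}
\label{eq:tail}
\norm{\bu^\epsilon(\infty)-\bu^\epsilon(\tau)} \leq \frac{4}{\kappa}\sqrt{F(\bu^\epsilon(\tau))}~.
\end{equation}

As $\bw'(0)=\bg(\zero) \neq \zero$, we have $v\norm{\bg}^2>0$ for small $\tau>0$. Thus $F(\bu^\epsilon(\infty))<F(\zero)$, and so $\bu^\epsilon(\infty) \neq \zero$. Since $v^2 \geq \norm{\bu}$, it follows that $v$ is eventually bounded away from zero. Eq.~\ref{eq:descent} gives $f' \leq -\kappa^2vf$, and therefore $F(\bu^\epsilon(\infty))=0$. All of this holds for $\epsilon=0$ as well.

For fixed $\tau$ we have $\bu^\epsilon(\tau) \to \bu^0(\tau)$ as $\epsilon \to 0^+$, so Eq.~\ref{eq:tail} yields
\[
\limsup_{\epsilon \to 0^+}\norm{\bu^\epsilon(\infty)-\bu^0(\infty)} \leq \frac{8}{\kappa}\sqrt{F(\bu^0(\tau))}~.
\]
Letting $\tau \to \infty$, we conclude that $\bu^\epsilon(\infty) \to \bu^0(\infty)$.

\subsection{Identifying the limit point}

We first check that the examples with positive labels are active for all $\tau>0$. For $I_\ba$ we have $\bw=s\ba$, where $s'=\norm{\ba}^2$ whenever $s=0$, so $s>0$ for $\tau>0$. For $(X_\star,\by_\star)$, Eq.~\ref{eq:rescaled} reads
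\[
w_1'=1-vw_1+h~, \qquad w_2'=4-4vw_2-h~, \qquad w_3'=-h~,
\]
where $h=v\sigma(w_2-w_1+w_3)$. Here $w_3 \leq 0$, and $w_1' \geq 1$ whenever $w_1=0$, so $w_1>0$ for $\tau>0$. It follows that $h=0$ and $w_2'=4$ whenever $w_2=0$, so also $w_2>0$ for $\tau>0$.

Now let $\epsilon>0$. Since $v$ is bounded and at least $\epsilon$, the change of time $t=\int_0^\tau ds/v(s)$ is a bijection of $[0,\infty)$. It turns Eq.~\ref{eq:rescaled} into
\[
\dot{\bw}=v\,\bg(v\bw)~, \qquad \dot{v}=\inner{\bw,\bg(v\bw)}~.
\]
By the previous paragraph, this is gradient flow for the network, started at $(\zero,\epsilon)$. The parameters are recovered from $(\bu,\epsilon)$ by
\[
v^2=\tfrac12\Bigl(\epsilon^2+\sqrt{\epsilon^4+4\norm{\bu}^2}\Bigr)~, \qquad \bw=\bu/v~.
\]
This map is continuous where $\bu \neq \zero$, and equals $\Psi(\bu)$ at $\epsilon=0$. Hence the limit point exists and equals $\Psi(\bu^0(\infty))$.

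It remains to find $\bu^0(\infty)$, which is a zero of $F$. For $I_\ba$ it is a multiple of $\ba$, so it equals $\ba$. For $(X_\star,\by_\star)$ it has the form $(1,1,-\tilde{c})$. At $\tau=0$ the function $w_2-w_1+w_3$ vanishes and has derivative $3$, so $h>0$ for small $\tau>0$. The nonincreasing function $w_3$ therefore has a negative limit. Since $v$ has a positive limit, we get $\tilde{c}>0$. \qed

\end{document}
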